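\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\QED}{\hfill$\Box$}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theo}{Theorem}[section]
\newtheorem{sat}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title{Time reversal of Gaussian queues: a converse to Burke's theorem}
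\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} We classify the time-reversible Gaussian fluid queues. The input is any non-zero continuous centered Gaussian process with stationary increments and variance $o(t^2)$. We prove that the stationary workload $Q$ is reversible if and only if the input is a Brownian motion or a periodically repeated Brownian bridge. These are also the only cases in which the Pitman transform of the net input is Gaussian, and this yields a converse to Burke's output theorem. For stable Gaussian net inputs with conditional full support, and with no stationarity assumption, we show that the Pitman transform is Gaussian only for deterministic time changes of Brownian motion with drift. Finally, for inputs with stationary increments and a non-linear convex or concave variance function, including fractional Brownian motion with $H\neq1/2$, the law of $(Q(0),Q(T))$ is shown to be asymmetric at every lag $T>0$.

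\section{Introduction}

Queues with Gaussian input are a standard model for aggregated network traffic, and fractional Brownian motion (fBm) is the most studied input; see \cite{Nor94,Man07}. Their theory is mostly asymptotic. The Brownian queue is different. It is reversible in time and obeys a version of Burke's output theorem, which leads to exact results for queues in series. In this paper we ask which other Gaussian queues have this structure.

Let $X(t),t\in\R$, be a continuous centered Gaussian process with stationary increments, with $X(0)=0$ and $\sigma^2(t)=\Var(X(t))$. For a service rate $c>0$, the net input is $Y(t)=X(t)-ct$. The workload and the cumulative unused capacity are
\begin{equation}\label{def.Q}
Q(t)=Y(t)-\inf_{s\le t}Y(s),\qquad L(t)=Q(t)-Q(0)-Y(t),\qquad t\in\R .
\end{equation}
We call $Q$ {\it reversible} if $Q(-\,\cdot)\eqd Q$ as processes. The {\it Pitman transform} \cite{Pit75} of $Y$ is
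\[
\cT Y=Y+2L .
\]
When $X$ is a Brownian motion, $Q$ is reversible and $\cT Y\eqd-Y$; see Harrison and Williams \cite{HW90} and O'Connell and Yor \cite{OY01}. It follows that, for independent Brownian arrivals and services of equal variance, the departures have the law of the arrivals. These are the analogues of the results of Burke \cite{Bur56} and Reich \cite{Rei57} for the $M/M/1$ queue.

For fBm input, logarithmic asymptotics of the joint tail of the workload at two times are given in \cite{DEM09}. D\c{e}bicki, Hashorva and Liu \cite{DHL23} obtained sharp asymptotics for conditional sojourn times. They attribute an asymmetry in their results to the non-reversibility of $Q$, which they express as
\begin{equation}\label{asym}
\pk{Q(0)>u,\,Q(T)>v}\neq\pk{Q(0)>v,\,Q(T)>u}.
\end{equation}
This is stated there without proof, and it fails for Hurst index $H=1/2$. The input itself cannot explain \eqref{asym}, since the increments of every $X$ as above are reversible. Any asymmetry has to be created by the reflection at zero. Moreover, $Q$ is in general not Markov, so there are no detailed balance equations to check.

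We obtain three results.
\begin{enumerate}[(i)]
\item {\it Stationary increments.} Assume only that $\sigma^2\not\equiv0$ and $\sigma^2(t)=o(t^2)$, the latter being the stability condition. Then $Q$ is reversible if and only if $X$ is a Brownian motion or a periodic Brownian bridge. For every other input, a single busy period is already asymmetric in law, the reversed workload is not the workload of any Gaussian queue, and $\cT Y$ is not Gaussian (Theorem \ref{TH1}).
\item {\it Time-varying input.} Let $Y$ be a stable Gaussian net input with conditional full support, and with otherwise arbitrary mean and covariance. Then $\cT Y$ is Gaussian only if $Y$ is a deterministic time change of Brownian motion with drift (Theorem \ref{TH2}). In both settings we deduce a converse to Burke's theorem (Corollary \ref{burke}).
\item {\it Two time points.} If $\sigma^2$ is convex or concave, and not linear, then for every $T>0$ relation \eqref{asym} holds for each sufficiently small $u>0$ and all large $v$. The sign of the difference is opposite in the two cases. For fBm with $H\ne1/2$, every $u>0$ is allowed (Theorem \ref{TH3} and Corollary \ref{cor.pairs}).
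\end{enumerate}

The converses to Burke's theorem known to us assume a Markovian or memoryless ingredient. Finch \cite{Fin59} considers Poisson arrivals. Anantharam \cite{Ana93} and Cator, L\'opez and Pimentel \cite{CLP19} study the fixed points of exponential and of Brownian servers, respectively. The closest work is that of Croydon, Kato, Sasada and Tsujimoto on the box-ball system. They relate invariance under Pitman's transform to reversibility of the workload \cite[Thm 1.7]{CKST18}, and they classify the invariant laws for which the configuration or the workload is a stationary Markov chain \cite[Rem.\ 1.10]{CKST18}. Periodic invariant laws were constructed by Croydon and Sasada \cite{CS19}; see also \cite{CGS24}. Thus the sufficiency parts of (i) and (ii) are essentially known. Our contribution there is the necessity, where the input may have arbitrary memory and roughness.

The method is as follows. Inside a busy period $(g,d)$ we have $Q(t)=Y(t)-Y(g)$, so a perturbation $k$ of the input moves $Q(t)$ by $k(t)-k(g)$ to first order. If the reversed queue is also Gaussian, the same perturbation of its input moves $Q(t)$ by $k(t)-k(d)$. We compare the two resulting Gaussian integration by parts formulas. The unknown law of $Q$ drops out, and what remains is a deterministic equation for the covariance of the input.

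{\it Structure of the paper}: Section \ref{s.pre} presents the two reversible models and the identity just described. The main results are stated in Section \ref{s.main} and proved in Section \ref{s.proofs}. The Appendix contains the integration by parts lemma.

\section{Preliminary results}\label{s.pre}

All Gaussian processes below are indexed by $\R$, have continuous sample paths and vanish at $0$. We write $W$ for a two-sided standard Brownian motion. We say that $X$ is a {\it Brownian motion} if $\sigma^2(t)=\alpha|t|$ for some $\alpha>0$. We say that $X$ is a {\it periodic Brownian bridge} if, for some $\alpha,p>0$,
\[
\sigma^2(t)=\alpha t(1-t/p),\qquad t\in[0,p].
\]
In this case $X$ is a Brownian bridge on $[0,p]$, and $X(t+p)=X(t)$ for all $t$.

\begin{sat}\label{prop.1}
If $X$ is a Brownian motion or a periodic Brownian bridge, then for every $c>0$ the workload $Q$ is reversible and $\cT Y\eqd-Y$.
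\end{sat}

The next result does not need stationarity. Let $Y$ and $Y^*$ be Gaussian processes with the same covariance function and arbitrary means, such that almost surely
\[
\lim_{t\to-\infty}Y(t)=\infty,\qquad\lim_{t\to\infty}Y^*(t)=\infty .
\]
Define $Q$ by \eqref{def.Q}, and let
\begin{equation}\label{def.Qstar}
Q^*(t)=Y^*(t)-\inf_{s\ge t}Y^*(s)
\end{equation}
be the workload generated by $Y^*$ backwards in time. Fix $t_0\in\R$ and put
\[
g=\sup\{t\le t_0:Q(t)=0\},\qquad d=\inf\{t\ge t_0:Q(t)=0\}.
\]
The {\it busy period of $Q$ at $t_0$} is the process $Q(t)\I(g\le t\le d)$, $t\in\R$. The busy period of $Q^*$ is defined in the same way.

For $a\le t_0\le b$, let $Z$ be a finite linear combination of increments of $Y$ over subintervals of $[a,b]$. Let $Z^*$ be the same combination of increments of $Y^*$. Set
\begin{equation}\label{def.F}
k(t)=\Cov(Z,Y(t)),\qquad M=\min_{t\in[a,b]}Q(t),\qquad F=e^{-Q(t_0)}\left(e^{M}-1\right)\in[0,1].
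\end{equation}

\begin{sat}\label{prop.2}
Suppose that the busy periods of $Q$ and $Q^*$ at $t_0$ have the same law. Then
\begin{equation}\label{key}
\left(\E{Z^*}-\E{Z}\right)\E{F}=\E{e^{-Q(t_0)}\left(k(d)-k(g)\right)\I(g<a,\,d>b)},
\end{equation}
and the variable on the right is integrable. If moreover $\E{Z^*}=\E{Z}$, then
\begin{equation}\label{key0}
k(g)=k(d)\quad\text{almost surely on }\{g<a,\,d>b\}.
\end{equation}
\end{sat}

\section{Main results}\label{s.main}

{\it Stationary increments.} By a {\it Gaussian queue} we mean the process \eqref{def.Q} under the following assumption.

\medskip\noindent
{\bf (A1)} $Y(t)=X(t)-ct$, where $c>0$ and $X$ is a centered Gaussian process with stationary increments, $\sigma^2\not\equiv0$ and $\sigma^2(t)=o(t^2)$ as $t\to\infty$.
\medskip

By the ergodic theorem, {\bf (A1)} gives $X(t)/t\to0$ almost surely as $|t|\to\infty$. Hence $Q$ is finite, continuous and stationary, and its busy periods are finite.

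\begin{theo}\label{TH1}
Under {\bf (A1)} the following statements are equivalent.
\begin{enumerate}[(i)]
\item $Q$ is reversible.
\item $Q(-\,\cdot)$ has the law of a Gaussian queue, possibly with another input and service rate.
\item The busy periods of $Q$ and $Q(-\,\cdot)$ at $0$ have the same law.
\item $\cT Y$ is a Gaussian process.
\item $X$ is a Brownian motion or a periodic Brownian bridge.
\end{enumerate}
\end{theo}

\begin{remark}
\begin{enumerate}[(i)]
\item Reversibility at one service rate implies reversibility at all of them. If $\sigma^2(t)>0$ for all $t>0$, then each of (i)--(iv) characterizes Brownian motion.
\item The workload is often represented as $\sup_{s\ge t}(X(s)-X(t)-c(s-t))$; see, e.g., \cite[Eq.\ (2)]{DHL23}. This process has the law of $Q(-\,\cdot)$. The distinction is irrelevant for the supremum, the infimum or the sojourn time over one interval. As an identity between laws of processes, the representation holds only in case (v).
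\item Outside the Gaussian class there are further continuous examples, such as the zigzag process; see \cite{HMO01,CS19}.
\end{enumerate}
\end{remark}

{\it Time-varying input.} We now drop stationarity and impose a non-degeneracy condition instead.

\medskip\noindent
{\bf (A2)} $Y$ is a Gaussian process with $Y(t)\to\mp\infty$ almost surely as $t\to\pm\infty$. For all $s<t$, the conditional law of $(Y(r)-Y(s))_{r\in[s,t]}$, given the increments of $Y$ before $s$, almost surely has full support in $\{y\in C[s,t]:y(s)=0\}$.
\medskip

The second requirement is known as conditional full support. It holds for fBm, see \cite{Che08}, and it is preserved by changes of the mean and by deterministic time changes.

\begin{theo}\label{TH2}
Under {\bf (A2)}, the process $\cT Y$ is Gaussian if and only if
\begin{equation}\label{tc}
Y\eqd\sqrt{\alpha}\,W(\mu(\cdot))-\mu(\cdot)
\end{equation}
for some $\alpha>0$ and some increasing homeomorphism $\mu$ of $\R$ with $\mu(0)=0$.
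\end{theo}

Consider next independent Gaussian arrival and service processes $\cA$ and $\cS$, with their means included. The net input is $Y=\cA-\cS$, and the departure process is
\[
\cD(t)=\cA(t)-Q(t)+Q(0).
\]

\begin{korr}[Converse to Burke's theorem]\label{burke}
If $Y=\cA-\cS$ satisfies {\bf (A1)}, then $\cD\eqd\cA$ if and only if $\cA$ and $\cS$ have the same covariance function and $X$ is a Brownian motion or a periodic Brownian bridge. If $Y$ satisfies {\bf (A2)}, then $\cD\eqd\cA$ if and only if $\cA$ and $\cS$ have the same covariance function and \eqref{tc} holds.
\end{korr}

{\it Two time points.} A non-reversible process may still have symmetric bivariate laws, so Theorem \ref{TH1} does not settle \eqref{asym}. For fixed $T,u>0$ put
\[
p_\uparrow(v)=\pk{Q(0)\le u,\,Q(T)>v},\qquad p_\downarrow(v)=\pk{Q(0)>v,\,Q(T)\le u}.
\]
By stationarity, the left side of \eqref{asym} minus its right side equals $p_\downarrow(v)-p_\uparrow(v)$.

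\begin{theo}\label{TH3}
Suppose that {\bf (A1)} holds, and let $T,u>0$.
\begin{enumerate}[(i)]
\item Let $\sigma^2$ be strictly increasing and unbounded on $[0,\infty)$. If $\sigma^2(T+s)>\sigma^2(T)+\sigma^2(s)$ for some $s>0$, then
\[
\liminf_{v\to\infty}\frac1{v^2}\ln\frac{p_\downarrow(v)}{p_\uparrow(v)}>0 .
\]
\item Let $\sigma^2$ be non-decreasing on $[0,\infty)$. If $\sigma^2(T+s)\le\sigma^2(T)+\sigma^2(s)$ for all $s>0$, and $\kappa=\lim_{s\to\infty}(\sigma^2(T+s)-\sigma^2(s))$ exists, then
\[
\limsup_{v\to\infty}\frac1{v}\ln\frac{p_\downarrow(v)}{p_\uparrow(v)}
\le\frac1{\sigma^2(T)}\left(u-cT\,\frac{\sigma^2(T)-\kappa}{\kappa}\right),
\]
where the right side is $-\infty$ if $\kappa=0$.
\end{enumerate}
\end{theo}

\begin{korr}\label{cor.pairs}
Suppose that {\bf (A1)} holds.
\begin{enumerate}[(i)]
\item Let $\sigma^2$ be non-linear on $[0,\infty)$, and let $T>0$. If $\sigma^2$ is convex there, then $p_\downarrow(v)/p_\uparrow(v)\to\infty$ as $v\to\infty$, for all $u>0$. If it is concave there, then $p_\downarrow(v)/p_\uparrow(v)\to0$ for all sufficiently small $u>0$.
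\item For fBm input and all $T,u>0$,
\[
\lim_{v\to\infty}\frac{p_\downarrow(v)}{p_\uparrow(v)}=
\begin{cases}0,&H<1/2,\\ 1,&H=1/2,\\ \infty,&H>1/2.\end{cases}
\]
\item Let $\sigma^2$ be strictly increasing and unbounded on $[0,\infty)$, and ultimately convex or ultimately concave. Then $(Q(0),Q(T))\eqd(Q(T),Q(0))$ for all $T>0$ if and only if $X$ is a Brownian motion.
\end{enumerate}
\end{korr}

\begin{remark}
For $H>1/2$, a large backlog is therefore much more likely to disappear within a given time than to build up within it. For $H<1/2$ the opposite is true. We do not know whether symmetry of all bivariate laws implies (v) of Theorem \ref{TH1} under {\bf (A1)} alone.
\end{remark}

\section{Proofs}\label{s.proofs}

We use the following standard facts; see \cite{AT07,Bog98}.
\begin{itemize}
\item[$\diamond$] {\it Cameron--Martin formula.} Let $\zeta$ be a centered finite linear combination of values of a Gaussian process $Y$, and let $f(t)=\Cov(\zeta,Y(t))$. Then
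\begin{equation}\label{CM}
\pk{Y\in E}=\E{\I(Y+f\in E)\,e^{-\zeta-\Var(\zeta)/2}}
\end{equation}
for measurable $E$. In particular, $Y$ and $Y+f$ have equivalent laws.
\item[$\diamond$] {\it Borell--TIS inequality.} If a separable centered Gaussian process $G$ is almost surely bounded, then $\E{\sup|G|}<\infty$ and $\pk{\sup G>\E{\sup G}+x}\le\exp(-x^2/(2\sup\Var G))$ for $x>0$.
\item[$\diamond$] {\it Ordered normal laws.} Two stochastically ordered normal laws have the same variance. This follows by comparing both tails.
\end{itemize}
We also need a pathwise identity. Under {\bf (A1)} or {\bf (A2)} we have $\cT Y=Q+L-Q(0)$. The process $L$ is non-decreasing, tends to $\pm\infty$ as $t\to\pm\infty$, and is constant on busy periods. Hence $\cT Y(t)\to\infty$ as $t\to\infty$, and $\inf_{s\ge t}(Q(s)+L(s))=L(t)$. This gives
\begin{equation}\label{back}
Q(t)=\cT Y(t)-\inf_{s\ge t}\cT Y(s).
\end{equation}

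\subsection{Proof of Proposition \ref{prop.1}}
For Brownian motion see \cite{HW90,OY01}. For the bridge we use the discrete argument of \cite[Lem.\ 2.8]{CS19}, with a fixed number of upward steps. By scaling we may take $\alpha=p=1$.

Choose integers $K_N<N/2$ with $(N-2K_N)/\sqrt N\to c$. Let $y(n),n\in\mathbb Z$, be uniformly distributed over the walks with $y(0)=0$ whose steps are $\pm1$ and $N$-periodic, with $K_N$ upward steps per period. Put $q(n)=y(n)-\min_{j\le n}y(j)$.

The map $y\mapsto q$ is a bijection onto the set of $N$-periodic sequences of non-negative integers whose steps are $\pm1$ or $0$, with exactly $N-2K_N$ zero steps per period, all taken at level $0$. Its inverse replaces each zero step by $-1$. This set is invariant under $n\mapsto-n$.

Let $y^*$ be the walk with $y^*(0)=0$ whose steps are those of $q$, with each zero step replaced by $+1$. It is the Pitman transform of $y$, and $y^*(-\,\cdot)$ is the preimage of $q(-\,\cdot)$. Therefore
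\[
\left(y^*(-\,\cdot),q(-\,\cdot)\right)\eqd(y,q).
\]
By the invariance principle for sampling without replacement \cite[Thm 24.1]{Bil68}, the linear interpolation of $N^{-1/2}y(N\cdot)$ converges weakly to $Y$. For paths with $1$-periodic increments and negative drift, the infimum in \eqref{def.Q} may be taken over $[t-1,t]$. So $Q$ and $\cT Y$ are continuous functionals of such paths, and in the limit
\[
(\cT Y(-\,\cdot),Q(-\,\cdot))\eqd(Y,Q).
\]
Since $Y(-\,\cdot)\eqd-Y$, both claims follow. \QED

\subsection{Proof of Proposition \ref{prop.2}}
Note that $\{M>0\}=\{g<a,\,d>b\}$, and that $F=0$ outside this event. On this event $Z$ equals $Z_Q$, the same linear combination of increments of $Q$. Let $\theta$ be a minimizer of $Q$ on $[a,b]$, and put
\[
\Gamma=\E{FZ_Q}+\E{e^{M-Q(t_0)}(k(t_0)-k(\theta))\I(M>0)}.
\]
This number depends only on $k$ and on the law of the busy period at $t_0$. Lemma \ref{ibp} in the Appendix gives
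\[
\Gamma-\E{Z}\E{F}=\E{e^{-Q(t_0)}(k(t_0)-k(g))\I(M>0)}.
\]
Now apply the lemma to $Y^*(-\,\cdot)$, whose workload is $Q^*(-\,\cdot)$. The two ends of the busy period exchange their roles, and $\Cov(Z^*,Y^*(t))=k(t)$. Since the two busy periods have the same law, we obtain
\[
\Gamma-\E{Z^*}\E{F}=\E{e^{-Q(t_0)}(k(t_0)-k(d))\I(M>0)}.
\]
Subtracting proves \eqref{key}, and the integrability comes from the lemma.

Suppose that $\E{Z^*}=\E Z$. Consider the finite signed measure
\[
B\mapsto\E{e^{-Q(t_0)}(k(d)-k(g))\I((g,d)\in B)}
\]
on $(-\infty,a)\times(b,\infty)$. We may apply \eqref{key} with the same $Z$ and any larger interval $[a',b']$. So the measure vanishes on all sets $(-\infty,a')\times(b',\infty)$ with $a'\le a$ and $b'\ge b$. These sets form a generating $\pi$-system that contains the whole space, and hence the measure is zero. Taking for $B$ the sets on which $k(d)-k(g)$ is positive, and then negative, gives \eqref{key0}. \QED

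\subsection{Proof of Theorem \ref{TH1}}
By Proposition \ref{prop.1}, (v) implies (i) and (iv). Clearly (i) implies (ii) and (iii).

Assume (iv). The Gaussian process $\cT Y=-Y+2(Q-Q(0))$ has stationary increments, and $\cT Y(t)/t\to c$ in probability. So its mean is $ct$ and its variance is $o(t^2)$. By \eqref{back}, $Q(-\,\cdot)$ is the workload with net input $\cT Y(-\,\cdot)$. This input is not deterministic, because $Q$ is not. Thus (ii) holds.

It remains to show that each of (ii) and (iii) implies (v).

\medskip
{\it $\diamond$ \underline{An equation for $\sigma^2$}}. Under (iii), take $Y^*=Y(-\,\cdot)$. It has the covariance of $Y$, and $Q^*=Q(-\,\cdot)$.

Under (ii), let $\widetilde Y$ be the net input of the other queue and take $Y^*=\widetilde Y(-\,\cdot)$, so that $Q^*\eqd Q$. For $t\ge0$, \eqref{def.Q} and \eqref{def.Qstar} give
\[
Y(t)\le Q(t)-Q(0)\eqd Q^*(t)-Q^*(0)\le Y^*(t).
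\]
Hence $\Var(Y^*(t))=\sigma^2(t)$, and again $Y^*$ has the covariance of $Y$.

In both cases Proposition \ref{prop.2} applies with $t_0=0$, and the means of $Y$ and $Y^*$ are linear. For $h>0$ take $[a,b]=[-h,h]$ and $Z=2Y(0)-Y(h)-Y(-h)$. Then $\E Z=\E{Z^*}=0$ and $k(t)=\rho_h(t)-\rho_h(0)$, where
\[
\rho_h(t)=\tfrac12\left(\sigma^2(t+h)+\sigma^2(t-h)-2\sigma^2(t)\right)
\]
is even and continuous. By \eqref{key0}, $\rho_h(g)=\rho_h(d)$ almost surely on $\{g<-h,\,d>h\}$.

Since $\sigma^2\not\equiv0$, we have $\pk{Q(0)>0}>0$. Let $\Sigma$ be the support, in $(-\infty,0)\times(0,\infty)$, of the law of $(g,d)$ on this event. Let
\[
\Lambda=\{t-s:(s,t)\in\Sigma\}
\]
be the set of possible lengths of a busy period. By stationarity, if $(s,t)\in\Sigma$ and $s<x<t$, then $(s-x,t-x)\in\Sigma$. Thus $(-x,\ell-x)\in\Sigma$ whenever $\ell\in\Lambda$ and $0<x<\ell$. By continuity,
\begin{equation}\label{sym}
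\rho_h(x)=\rho_h(\ell-x),\qquad\ell\in\Lambda,\quad 0<h<x<\ell-h.
\end{equation}
So all second differences of the continuous function $x\mapsto\sigma^2(x)-\sigma^2(\ell-x)$ vanish inside $(0,\ell)$, and this function is affine on $[0,\ell]$. Equivalently,
\begin{equation}\label{lin}
k_\ell(x):=\Cov(X(\ell),X(x))=\frac{x}{\ell}\,\sigma^2(\ell),\qquad\ell\in\Lambda,\quad x\in[0,\ell].
\end{equation}

\medskip
{\it $\diamond$ \underline{The length of a busy period has no positive atoms}}. Suppose that $\pk{d-g=\ell}>0$ for some $\ell>0$. Then $\ell\in\Lambda$. Moreover $\sigma^2(\ell)>0$, since otherwise $Y(t+\ell)-Y(t)=-c\ell$ for all $t$, whereas $Y(d)=Y(g)$.

By \eqref{lin}, $k_\ell$ is strictly increasing on $[0,\ell]$. Choose $\eta\in(0,\ell/2)$ such that $k_\ell>k_\ell(\eta)$ on $[\ell,\ell+\eta]$. Consider the closed set
\[
E=\Bigl\{y\in C[0,\ell+\eta]:\ y(x)=y(x+\ell)=\min_{[0,x+\ell]}y\ \text{ for some }x\in[0,\eta]\Bigr\}.
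\]
Cover the possible values of $g$ by countably many intervals of length $\eta$. Stationarity of increments then gives $\pk{Y\in E}>0$.

We claim that $y$ and $y'=y+\varepsilon k_\ell$ cannot both lie in $E$ if $\varepsilon>0$. Suppose that they do, with corresponding points $x$ and $x'$. From $y(x)\le y(x')$ and $y'(x')\le y'(x)$ we get $k_\ell(x')\le k_\ell(x)$, so $x'\le x$. Consequently $y(x'+\ell)\ge y(x)$, and
\[
y'(x'+\ell)\ge y(x)+\varepsilon k_\ell(x'+\ell)>y(x)+\varepsilon k_\ell(x)=y'(x)\ge y'(x').
\]
This contradicts $y'(x'+\ell)=y'(x')$.

Hence the uncountably many sets $E+\varepsilon k_\ell$, $\varepsilon\in\R$, are disjoint. By \eqref{CM}, each of them contains $Y$ with positive probability, which is impossible. So there are no positive atoms. Every neighbourhood of a point of $\Lambda$ is charged by the law of $d-g$, and therefore $\Lambda$ has no isolated points.

\medskip
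{\it $\diamond$ \underline{The variance is quadratic}}. Fix $\ell\in\Lambda$ and $h<\ell/2$. Take $\ell_n\in\Lambda\setminus\{\ell\}$ with $\ell_n\to\ell$. For $x$ in a compact subinterval of $(h,\ell-h)$ and large $n$, two applications of \eqref{sym} give
\[
\rho_h(x+\ell_n-\ell)=\rho_h(\ell-x)=\rho_h(x).
\]
A continuous function with arbitrarily small periods is constant, so $\rho_h$ is constant on $(h,\ell-h)$. As $h\to0$, we have $2\rho_h/h^2\to(\sigma^2)''$ in the sense of distributions. Hence $(\sigma^2)'''=0$ on $(0,\ell)$. With $p=\sup\Lambda\in(0,\infty]$, there are thus constants $\alpha,\beta$ such that
\begin{equation}\label{quad}
\sigma^2(t)=\alpha t+\beta t^2,\qquad 0\le t<p.
\end{equation}

\medskip
{\it $\diamond$ \underline{Identification of the input}}. If $p=\infty$, then {\bf (A1)} forces $\beta=0$, and $X$ is a Brownian motion.

Let $p<\infty$, and suppose that $\sigma^2(p)>0$. By continuity \eqref{lin} holds for $\ell=p$, so $k_p>0$ on $(0,p+2\eta]$ for some $\eta>0$. For large $\lambda$, the process $Y+\lambda k_p$ is positive on $[\eta,p+2\eta]$ with positive probability. By \eqref{CM} the same is true of $Y$. It is then true of $Q$, because $Q(t)\ge Y(t)$ for $t\ge0$. By stationarity $\pk{d-g>p}>0$, contrary to the definition of $p$.

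Hence $\sigma^2(p)=0$. So $X$ is $p$-periodic, and \eqref{quad} becomes $\sigma^2(t)=\alpha t(1-t/p)$. Here $\alpha>0$, since $\sigma^2\not\equiv0$. This proves (v). \QED

\subsection{Proof of Theorem \ref{TH2}}
The transform $\cT$ commutes with deterministic time changes that fix $0$. Sufficiency therefore follows from Proposition \ref{prop.1}.

Conversely, suppose that $Y^*=\cT Y$ is Gaussian. Its increments dominate those of $Y$, so they have the same variances. Thus $Y^*$ has the covariance of $Y$. By \eqref{back} we have $Q^*=Q$, and Proposition \ref{prop.2} applies for every $t_0$.

\medskip
{\it $\diamond$ \underline{The time change}}. The function
\[
\mu(t)=\E{L(t)}=\tfrac12\left(\E{Y^*(t)}-\E{Y(t)}\right)
\]
is finite and continuous. It is strictly increasing, because by {\bf (A2)} the process $Y$ drops by more than $Q(s)$ during $[s,t]$ with positive probability. By monotone convergence, $\mu(t)\to\pm\infty$ as $t\to\pm\infty$.

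Replacing $Y$ by $Y\circ\mu^{-1}$ preserves all the assumptions. So we assume from now on that $\mu(t)=t$. Write $m(t)=\E{Y(t)}$.

\medskip
{\it $\diamond$ \underline{The covariance}}. Let $g_0<a\le t_0\le b<d_0$. Then $(g_0,d_0)$ lies in the support of the law of $(g,d)$. To see this, condition on the increments before $g_0-1$. Consider the piecewise linear path that falls by $Q(g_0-1)+1$ on $[g_0-1,g_0]$, has slope $1$ until $(g_0+d_0)/2$, and then has slope $-1$ until $d_0+1$. By {\bf (A2)}, $Y$ follows this path arbitrarily closely with positive probability. When it does, $(g,d)$ is close to $(g_0,d_0)$.

Write $Y(I)$ for the increment of $Y$ over an interval $I$. For $I,I'\subset[a,b]$ and $Z=Y(I)/|I|-Y(I')/|I'|$ we have $\E{Z^*}=\E{Z}$. So \eqref{key0} yields $\Cov(Z,Y(d_0)-Y(g_0))=0$. By continuity, for every compact interval $K$ there is a number $\lambda(K)$ such that
\begin{equation}\label{harness}
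\Cov(Y(I),Y(K))=\lambda(K)|I|\qquad\text{for all intervals }I\subset K.
\end{equation}
This is a form of the harness property \cite{MY05}. Its solutions are the covariances studied in \cite{Fen11}, as we now check.

Let $I$ lie to the left of $J$. Then $Y(J)$ is the difference of the increments over two intervals that contain $I$ and have a common left end, which may be taken arbitrarily far to the left. So \eqref{harness} shows that $\Cov(Y(I),Y(J))/(|I||J|)$ does not depend on $I$. By symmetry it does not depend on $J$ either, and hence it equals a constant $\beta$. Now \eqref{harness} reads
\[
\Var(Y(I))+\beta|I|(|K|-|I|)=\lambda(K)|I|.
\]
Therefore $\Var(Y(I))=\alpha|I|+\beta|I|^2$ for all $I$, where $\alpha$ is a constant. Necessarily $\alpha,\beta\ge0$. Thus $Y-m$ has the law of $\sqrt\alpha\,W(t)+\sqrt\beta\,\xi t$, $t\in\R$, with $\xi$ standard normal and independent of $W$.

Suppose that $\beta>0$. Since $Y(t)\to-\infty$ almost surely, we must have $m(t)/t\to-\infty$ as $t\to\infty$. From $L(t)\ge-Q(0)-Y(t)$ we then get $L(t)/t\to\infty$ almost surely. By Fatou's lemma this contradicts $\E{L(t)}=t$. So $\beta=0$, and $\alpha>0$ by {\bf (A2)}.

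\medskip
{\it $\diamond$ \underline{The mean}}. For $z>0$, apply \eqref{key} to the processes $zY$ and $zY^*$, with $t_0=t$ and $Z=z(Y(b)-Y(a))$. Here $\E{Z^*}-\E Z=2z(b-a)$, and $k(d)-k(g)=z^2\alpha(b-a)$ on $\{g<a,\,d>b\}$. Divide by $z(b-a)$ and let $a\uparrow t$, $b\downarrow t$. This gives
\[
2\,\E{1-e^{-zQ(t)}}=\alpha z\,\E{e^{-zQ(t)}\I(Q(t)>0)}.
\]
Dividing by $z$ and letting $z\downarrow0$ yields $\E{Q(t)}=\alpha\pi(t)/2$, where $\pi(t)=\pk{Q(t)>0}$. Taking expectations in \eqref{def.Q}, we obtain
\begin{equation}\label{mean}
m(t)+t=\tfrac{\alpha}{2}\left(\pi(t)-\pi(0)\right).
\end{equation}
In particular $\pi$ is continuous.

Given $s<t$, choose $C$ with $m(t)+Ct>m(s)+Cs$. Let $t_1\in(s,t]$ maximize $m(r)+Cr$ over $[s,t]$. For small $h>0$ we have $m(t_1)-m(t_1-h)\ge-Ch$. On the other hand, $\limsup_{h\downarrow0}(W(t_1)-W(t_1-h))/h=\infty$ almost surely. So almost surely $Y(t_1)>Y(t_1-h)$ for some $h>0$, which means that $\pi(t_1)=1$.

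Thus $\pi=1$ on a dense set, and hence everywhere. By \eqref{mean}, $m(t)=-t$. This proves \eqref{tc}. \QED

\subsection{Proof of Corollary \ref{burke}}
By \eqref{def.Q},
\begin{equation}\label{dep}
\cD=\cS-L=\tfrac12(\cA+\cS)-\tfrac12\cT Y .
\end{equation}
Suppose that $\cD\eqd\cA$. The increments of $\cD$ are dominated by those of $\cS$, so $\cA$ and $\cS$ have the same covariance function. Then $\cA+\cS$ is independent of $Y=\cA-\cS$, and hence of $\cT Y$. Dividing characteristic functions in \eqref{dep} shows that $\cT Y$ is Gaussian. Now apply Theorem \ref{TH1} or Theorem \ref{TH2}.

Conversely, in the listed cases $\cA+\cS$ is independent of $Y$, and $\cT Y\eqd-Y$ by Proposition \ref{prop.1}. So \eqref{dep} gives $\cD\eqd\frac12(\cA+\cS)+\frac12Y=\cA$. \QED

\subsection{Proof of Theorem \ref{TH3}}
Put $\gamma(t)=\Cov(X(T),X(t))/\sigma^2(T)$. Since $\sigma^2$ is non-decreasing,
\begin{equation}\label{gam}
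\gamma(-s)=\frac{\sigma^2(T)+\sigma^2(s)-\sigma^2(T+s)}{2\sigma^2(T)}\le\frac12,\qquad s\ge0.
\end{equation}

\medskip
{\it $\diamond$ \underline{Case (i), upper bound for $p_\uparrow$}}. Fix $s>0$ with $\gamma(-s)<0$. If $Q(0)\le u$, then $X(-s)\ge-u-cs$. If in addition $Q(T)>v$, then $X(T)-X(r)>v-u$ for some $r\in[0,T]$. Hence, for $\eta>0$,
\[
p_\uparrow(v)\le\pk{\max_{r\in[0,T]}\left(X(T)-X(r)+\eta X(-s)\right)>v-u-\eta(u+cs)}.
\]
The variance of the process under the maximum is
\[
\sigma^2(T-r)+2\eta\Cov(X(T)-X(r),X(-s))+\eta^2\sigma^2(s).
\]
For $r$ in a neighbourhood of $0$, the covariance is bounded above by a negative constant. For the remaining $r$, the first term is bounded above by a constant smaller than $\sigma^2(T)$. So for small $\eta$ the maximal variance is smaller than $\sigma^2(T)$. The Borell--TIS inequality yields
\begin{equation}\label{up1}
\limsup_{v\to\infty}v^{-2}\ln p_\uparrow(v)<-\frac1{2\sigma^2(T)}.
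\end{equation}

\medskip
{\it $\diamond$ \underline{Case (i), lower bound for $p_\downarrow$}}. Let $\cH$ be the space of functions $f(t)=\Cov(\zeta,X(t))$, where $\zeta$ is a finite linear combination of values of $X$. Put $\|f\|^2=\Var(\zeta)$. Then $|f(t)|\le\|f\|\sigma(t)$ and $\|\gamma\|=1/\sigma(T)$.

The bounded functions are dense in $\cH$. Indeed, $X(h)-X(nh)/n\to X(h)$ in $L^2$ as $n\to\infty$, by {\bf (A1)}. The variable $X(h)-X(nh)/n$ is a linear combination of second differences of $X$ with step $|h|$. Each of these corresponds, up to sign and an additive constant, to a translate of $\rho_{|h|}$. Finally $|\rho_{|h|}|\le\sigma^2(h)$, because $\rho_{|h|}$ is the covariance of two increments of length $|h|$.

Fix $\eta\in(0,1/4)$ and let $\varepsilon>0$. Choose a bounded $w_1\in\cH$ with $\|w_1+\gamma\|\le\varepsilon/2$. Evaluation at $-R$ is a functional of norm $\sigma(R)$, and $\sigma$ is unbounded. So there are $R>0$ and a bounded $w_2\in\cH$ with $\|w_2\|\le\varepsilon/2$ and $w_2(-R)<-1-\sup|w_1|$. Consider
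\[
z\mapsto\inf_{t\le0}\bigl(-(1-z)\gamma(t)+z(w_1(t)+w_2(t))\bigr),\qquad z\in[0,1].
\]
This function is finite, concave and upper semicontinuous, hence continuous. By \eqref{gam} it is at least $-1/2$ at $z=0$, and it is below $-1$ at $z=1$. Thus there is $f\in\cH$ with
\[
\|f+\gamma\|\le\varepsilon,\qquad\inf_{t\le0}f(t)=-(1-\eta).
\]
Let $t_2$ be the first minimizer of $f$ on $[0,T]$, and put $t_1=t_2-T\le0$.

As $\varepsilon\to0$, we have $f\to-\gamma$ locally uniformly. Moreover $\gamma(0)=0$, and $\gamma(r)<\gamma(T)=1$ for $r\in[0,T)$, because $\sigma^2$ is strictly increasing. Hence $t_2\to T$, $t_1\to0$ and $f(t_2)\to-1$. For small $\varepsilon$ it follows that
\begin{itemize}
\item[$\diamond$] $f(t_1)-f(s_1)>1-2\eta$ for some $s_1<t_1$;
\item[$\diamond$] $\inf_{t\le t_2-\delta}f(t)>f(t_2)$ for every $\delta>0$.
\end{itemize}

Let $Q_v$ be the workload with net input $Y+\lambda f$, where $\lambda=v/(1-2\eta)$. By the first property, almost surely $Q_v(t_1)>v$ for all large $v$. By the second, almost surely
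\[
Q_v(t_2)=\sup_{t\le t_2}\bigl(Y(t_2)-Y(t)-\lambda(f(t)-f(t_2))\bigr)\to0,\qquad v\to\infty.
\]
So $\pk{Q_v(t_1)>v,\,Q_v(t_2)\le u}\ge3/4$ for large $v$. Apply \eqref{CM} to $\lambda f$ and restrict the expectation to $\{\zeta\le0\}$. Since $t_2-t_1=T$ and $Q$ is stationary,
\[
p_\downarrow(v)\ge\frac14\exp\left(-\frac{v^2\,(1/\sigma(T)+\varepsilon)^2}{2(1-2\eta)^2}\right).
\]
Letting $\varepsilon\to0$ and then $\eta\to0$ gives $\liminf_{v\to\infty}v^{-2}\ln p_\downarrow(v)\ge-1/(2\sigma^2(T))$. Together with \eqref{up1}, this proves (i).

\medskip
{\it $\diamond$ \underline{Case (ii), lower bound for $p_\uparrow$}}. Now $0\le\gamma(-s)\le1/2$ for $s\ge0$, and
\[
\gamma(-s)\to\gamma_\infty=\frac{\sigma^2(T)-\kappa}{2\sigma^2(T)},\qquad\frac{\sigma^2(s)}{s}\to\frac\kappa T,\qquad s\to\infty .
\]
The process $G(s)=\gamma(-s)X(T)-X(-s)$, $s\ge0$, is independent of $X(T)$. It satisfies $\Var(G(s))\le\sigma^2(s)$, and $G(s)/s\to0$ almost surely. Moreover,
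\begin{equation}\label{Q0}
Q(0)=\sup_{s\ge0}\left(G(s)-cs-\gamma(-s)X(T)\right).
\end{equation}
The process $G(s)/(u+cs)$ is a centered Gaussian element of the separable Banach space of continuous functions vanishing at infinity. It therefore lies in the unit ball with some probability $\delta>0$. If this happens and $X(T)>v+cT$, then $Q(0)\le u$ and $Q(T)\ge Y(T)>v$. Hence
\begin{equation}\label{up2}
p_\uparrow(v)\ge\delta\,\pk{X(T)>v+cT}.
\end{equation}

\medskip
{\it $\diamond$ \underline{Case (ii), upper bound for $p_\downarrow$}}. Let $\eta\in(0,1/10)$. Choose $R$ such that $\gamma(-s)\le\gamma_\infty+\eta$ and $\sigma^2(s)\le(\kappa/T+\eta)s$ for $s\ge R$. Put $x=v\left(1-(1+\eta)(\gamma_\infty+\eta)\right)$.

Since $Q(T)\ge Q(0)+Y(T)$, the event defining $p_\downarrow(v)$ forces $-X(T)>v-u-cT$. We split according to whether $-X(T)>(1+\eta)v$. By \eqref{Q0} and independence,
\begin{align*}
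p_\downarrow(v)\le{}&\pk{X(T)>(1+\eta)v}\\
&+\pk{X(T)>v-u-cT}\left(\pk{\max_{s\in[0,R]}G(s)>\frac v4}+\pk{\sup_{s\ge R}\frac{G(s)}{x+cs}>1}\right).
\end{align*}
By the Borell--TIS inequality, the first probability in parentheses is at most $e^{-Cv^2}$ for some $C>0$ and large $v$.

In the second, the variance of $G(s)/(x+cs)$ is at most $(\kappa/T+\eta)/(4cx)$. The expected supremum tends to $0$ as $x\to\infty$, by dominated convergence. So the second probability is at most
\[
\exp\left(-(1+o(1))\frac{2cx}{\kappa/T+\eta}\right).
\]
Finally,
\[
\ln\frac{\pk{X(T)>v-u-cT}}{\pk{X(T)>v+cT}}=\frac{(u+2cT)v}{\sigma^2(T)}+O(1).
\]
Divide by \eqref{up2}, let $v\to\infty$, and then let $\eta\to0$. We obtain
\[
\limsup_{v\to\infty}\frac1v\ln\frac{p_\downarrow(v)}{p_\uparrow(v)}\le\frac{u+2cT}{\sigma^2(T)}-\frac{2cT(1-\gamma_\infty)}{\kappa},
\]
which is the stated bound. \QED

\subsection{Proof of Corollary \ref{cor.pairs}}
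(i) The function $s\mapsto\sigma^2(T+s)-\sigma^2(s)$ is monotone on $[0,\infty)$ and starts from $\sigma^2(T)$. It is not constant, since otherwise the monotone derivative of $\sigma^2$ would be periodic, and $\sigma^2$ would be linear.

In the convex case, $\sigma^2$ is unbounded. It has no positive zero, because such a zero would make it periodic. So it is strictly increasing, and Theorem \ref{TH3}(i) applies. In the concave case, $\sigma^2$ is non-decreasing, and Theorem \ref{TH3}(ii) applies with $\kappa<\sigma^2(T)$.

(ii) For $H>1/2$ use part (i). For $H<1/2$ use Theorem \ref{TH3}(ii) with $\kappa=0$. For $H=1/2$ use Proposition \ref{prop.1}.

(iii) Suppose that all the bivariate laws are symmetric, so that $p_\uparrow=p_\downarrow$ for all $T$ and $u$. By Theorem \ref{TH3}(i), $\sigma^2$ is subadditive on $[0,\infty)$. By ultimate convexity or concavity, the limit $\kappa=\kappa(T)\le\sigma^2(T)$ exists for each $T$. It is additive in $T$ by its definition.

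Theorem \ref{TH3}(ii) with small $u$ excludes $\kappa(T)<\sigma^2(T)$. Hence $\sigma^2$ is additive and continuous on $[0,\infty)$, and so it is linear. The converse follows from Proposition \ref{prop.1}. \QED

\section{Appendix}

It is well known that the derivative of the extremum of a Gaussian process, in the direction $k$, is the value of $k$ at the extremal point; see, e.g., \cite[Sec.\ 2.1]{Nua06}. We need a version that assumes neither uniqueness of the extremal point nor any moments of $Q$. The weight $e^{-Q(t_0)}$ in \eqref{def.F} is there to provide integrability.

\begin{lem}\label{ibp}
Let $Y$ be a Gaussian process with $Y(t)\to\infty$ almost surely as $t\to-\infty$. Let $Q,g,Z,k,M,F$ be as in Section \ref{s.pre}. Almost surely on $\{M>0\}$, the function $k$ takes the same value at all minimizers $\theta$ of $Q$ on $[a,b]$. Moreover,
\begin{multline*}
\E{F(Z-\E Z)}+\E{e^{M-Q(t_0)}(k(t_0)-k(\theta))\I(M>0)}\\
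=\E{e^{-Q(t_0)}(k(t_0)-k(g))\I(M>0)},
\end{multline*}
and the three variables under the expectations are integrable.
\end{lem}

\noindent{\bf Proof of Lemma \ref{ibp}.}
The claim is trivial if $\Var(Z)=0$, so by linearity assume $\Var(Z)=1$. Write $\xi=Z-\E Z$ and $Y=y+\xi k$. The process $y$ is independent of the standard normal variable $\xi$.

By Fubini's theorem, for almost every $y$ the path $y+xk$ tends to $\infty$ at $-\infty$ for almost all $x\in\R$. Taking convex combinations, it does so for all $x$. Fix such a $y$, and regard all functionals of the path $Y=y+xk$ as functions of $x$.

Let $I$ be one of the intervals $[a,b]$, $(-\infty,a]$, $(-\infty,t_0]$. The function $x\mapsto\min_I(y+xk)$ is finite and concave. It is therefore locally Lipschitz, and differentiable outside a countable set. If $t$ is a minimizer for some value of $x$, then $k(t)$ is a supergradient at that value. So wherever the derivative exists, it equals $k(t)$ for every minimizer $t$. On $\{M>0\}$ the processes $Q$ and $Y$ have the same minimizers on $[a,b]$. This proves the first assertion.

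Put
\[
U=Y(t_0)-\min_{[a,b]}Y,\qquad V=Y(t_0)-\min_{(-\infty,a]}Y .
\]
Then $M=(V-U)_+$. On $\{M>0\}$ we have $Q(t_0)=V$, and $g$ minimizes $Y$ both on $(-\infty,a]$ and on $(-\infty,t_0]$. Hence $F=(e^{-U}-e^{-V})_+$ is locally Lipschitz in $x$. Its derivative vanishes almost everywhere on $\{F=0\}$. Consequently, for almost all $x$,
\begin{equation}\label{der}
\frac{\partial F}{\partial x}=\Bigl(e^{-Q(t_0)}(k(t_0)-k(g))-e^{M-Q(t_0)}(k(t_0)-k(\theta))\Bigr)\I(M>0).
\end{equation}

The second term in \eqref{der} is bounded by $2\max_{[a,b]}|k|$. On $\{M>0\}$, the first term equals $-\partial e^{-Q(t_0)}/\partial x$. Since $Q(t_0)$ is a non-negative convex function of $x$, the function $x\mapsto e^{-Q(t_0)}$ has total variation at most $2$. So both terms are integrable with respect to the standard normal density, with bounds that do not depend on $y$.

As $0\le F\le1$, integration by parts in $x$ gives
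\[
\E{\xi F\mid y}=\E{\partial F/\partial x\mid y}.
\]
Taking expectations and inserting \eqref{der} finishes the proof. \QED

\end{document}
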